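# Zero-Sum Stopping Games Can Be Solved from a Simulator in Fully Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-sum stopping games, or Dynkin games, model two opponents who watch a random process and may each end it. When the process is high-dimensional or history-dependent and is available only through a simulator, published algorithms either need good features or have cost exponential in the horizon $H$. We show that the value of every such game with payoffs in $[0,1]$ can be estimated to accuracy $\varepsilon$ with $O(H\varepsilon^{-c})$ simulator calls and operations, where $c$ is an absolute constant. There is no assumption on the state space or the dynamics, and the dependence on $H$ is optimal. Our method, multiscale thinning (MST), uses martingales built at coarser accuracies to reduce the game to one with a constant expected number of decisions. As consequences, we obtain polynomial-time algorithms for stopping games with simultaneous moves, for stochastic convex optimization with switching costs on a line, and for nested expectations of any depth whose links are monotone, nonexpansive and S-shaped.

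## 1 Introduction

In a stopping game, a maximizer and a minimizer observe a stochastic process, and the payment depends on who stops it first (Dynkin, 1969; Neveu, 1975). The model underlies game options (Kifer, 2000), doubly reflected backward equations (Cvitanić and Karatzas, 1996), and two-mode switching (Hamadène and Jeanblanc, 2007). In learning applications the state may be an entire history, and the dynamics are often known only through a simulator.

General methods have weak worst-case guarantees in this setting. Those of function approximation depend on the chosen class (Tsitsiklis and Van Roy, 1999; Becker et al., 2019). Sparse sampling does not depend on the state space, but it is exponential in the horizon (Kearns et al., 2000, 2002). Nested multilevel Monte Carlo improves the dependence on the accuracy and keeps an exponential dependence on the horizon (Syed and Wang, 2023).

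For one player, Chen and Goldberg (2026) obtained a cost polynomial in $H$ for each fixed $\varepsilon$, and asked for faster algorithms. Their method rests on a flow duality specific to one player. To our knowledge, no published algorithm for general two-player stopping games is polynomial in $H$, even at fixed accuracy. We ask whether these games can be solved in time polynomial in both $H$ and $1/\varepsilon$, and prove that they can.

**Table 1.** Cost of additive accuracy $\varepsilon$ on arbitrary state spaces. The third row quotes the bound in the early arXiv version of that paper.

| Algorithm | Players | Cost |
|---|---|---|
| Sparse sampling (Kearns et al., 2000, 2002) | two | $(H/\varepsilon)^{O(H)}$ |
| Nested multilevel estimators (Syed and Wang, 2023) | two | polynomial in $1/\varepsilon$, at least exponential in $H$ |
| Dual expansion (Chen and Goldberg, 2026) | one | $e^{O(\varepsilon^{-2})}H^{O(1/\varepsilon)}$ |
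| **MST (this paper)** | **two** | $O(H\varepsilon^{-c})$ |

The second player creates three difficulties. First, a player cannot safely postpone a stop merely because an equally good payoff will recur, since the opponent may stop in between. Second, the value process has drift of both signs. Its total absolute drift can be of order $H$ and is unstable under small changes of the payoffs. Third, there are $\Theta(\log(1/\varepsilon))$ accuracy levels, so a polynomial bound allows only constant overhead per level.

### 1.1 Main Contributions

- **Thinning for two players.** We give an operation that removes most stopping opportunities and bounds the expected number that remain, while nearly preserving the value at every state (Theorem 1). Opportunities that the opponent makes unsafe to postpone are charged to crossings of an approximate value process.
- **A fully polynomial algorithm.** Combining thinning across scales gives cost $O(H\varepsilon^{-c})$ (Theorem 2).
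- **Applications.** We extend the result to a class of nested expectations (Theorem 3). This yields near-optimal strategies for simultaneous-move games and for control with switching costs (Corollaries 1 and 2).

## 2 Stopping Games with a Simulator

### 2.1 Problem Formulation

Let $X_0,\dots,X_H$, with $H\ge1$, be a Markov chain whose state includes the time. The state may contain the whole history, so the Markov property is no restriction. Write $Pf(x)$ for the mean of $f$ at the successor of $x$.

Each state has payoffs $L(x)\le U(x)$, with equality at time $H$. The maximizer chooses a stopping time $\tau\le H$ and the minimizer chooses $\tau'\le H$. The maximizer receives $L(X_\tau)$ if $\tau\le\tau'$, and $U(X_{\tau'})$ otherwise. By backward induction (Neveu, 1975), the value equals $L$ at time $H$ and otherwise satisfies

$$V=\operatorname{clip}(PV;L,U),\qquad \operatorname{clip}(t;L,U):=\max\{L,\min\{U,t\}\}.$$

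### 2.2 Theoretical Assumptions

**Assumption 1.** The payoffs are measurable and lie in $[0,1]$.

**Assumption 2.** At the input state and at any state already generated, the algorithm can read the payoffs and draw an independent successor at unit cost. Arithmetic operations, comparisons, rounding and uniform random numbers also have unit cost.

### 2.3 Normal Form

Fix $\varepsilon\in(0,1/2]$. Put $\delta_k=4^{-k}$, let $m$ be the least integer with $4\delta_m\le\varepsilon$, and let $J=8/\delta_m$. Replace each state by a deterministic sequence of states $s$, each with a sign $\sigma(s)$ and one payoff $g(s)$:

- $J+1$ states of sign $+1$, whose payoffs fall linearly from $L$ to $0$;
- then $J+1$ states of sign $-1$, whose payoffs rise linearly from $U$ to $1$.

The original transition follows this sequence. After time $H$, the chain enters a terminal state of value $0$.

Let $\psi(p,t)$ be $\max\{p,t\}$ at positive states and $\min\{p,t\}$ at negative states. The recursion $V=\psi(g,PV)$ gives the original value at the start of each sequence. The new chain has at most $N=2(J+1)(H+1)=O(H/\varepsilon)$ steps, and at nonterminal states

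$$\sigma\cdot(V-g)\ge0,\qquad |V-PV|\le 1/J=\delta_m/8. \tag{1}$$

The second bound holds because successive payoffs of one sign differ by at most $1/J$, and the last of them never changes the value.

We use this form for Theorems 1 and 2. Value functions and their estimators are zero at terminal states. We write $\|\cdot\|$ for the supremum norm. The letter $C$ and the notation $O(\cdot)$ denote absolute constants.

## 3 Thinning a Stopping Game

### 3.1 Frames and Samplers

A *routine* is a procedure that takes a state and uses fresh simulations and random numbers. To *run* it from $s$ is to simulate $X_1,X_2,\dots$ from $X_0=s$ and call it at each of these states. The chain remains Markov in the filtration $(\mathcal F_t)$ generated by the states and any such calls. All stopping times refer to filtrations of this kind and never exceed the terminal time.

For a starting state $s$ and a stopping time $\rho$, define

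$$S_\rho(f)=\mathbb E_s\sum_{t=1}^{\rho}f(X_t),\qquad \Gamma_\rho(y)=\mathbb E_s\sum_{t=0}^{\rho-1}|y-Py|(X_t).$$

If a routine produces some outcome with probability $f(x)$ at $x$, then $S_\rho(f)$ is the expected number of these outcomes up to time $\rho$.

**Definition 1.** A function $f\ge0$ is *$Q$-sparse at scale $\delta$* if

$$S_\rho(f)\le Q\,\bigl(1+\Gamma_\rho(y)/\delta\bigr)$$

for every $s$, every $\rho$, and every function $y$ with $\|y-V\|\le\delta/2$.

Thus sparse events can be frequent only where every good approximation of $V$ has large drift.

**Definition 2.** A *frame at scale $\delta$ with price $T$* consists of functions $u,v$ and a routine $B$ that marks $x$ with probability $b(x)$. Terminal states are always marked. We require:

- **(F1)** $\|v-V\|\le3\delta$ and $\|u-V\|\le18\delta$.
- **(F2)** $u=P(bv+(1-b)u)$ at nonterminal states. Equivalently, $u(s)$ is the mean of $v$ at the first mark after $s$.
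- **(F3)** $b$ is $50$-sparse at scale $\delta$.
- **(F4)** There are unbiased routines $\hat u,\hat v$ for $u,v$, each with variance at most $\delta^2$ and expected cost at most $T$. From any state, running $B$ until the first mark has expected cost at most $T$.

Let $B_t$ indicate a mark at time $t$. By (F2),

$$u(X_t)+\sum_{i=1}^tB_i\,(v-u)(X_i)\quad\text{is a martingale.} \tag{2}$$

Stage $k$ of the algorithm has frames at scales $\delta_0,\dots,\delta_{k-1}$ available. Throughout that stage, $\delta=\delta_k$, $p=g-\sigma\delta$, and $z$ is the function $v$ of frame $k-1$. Thus the player who stops pays a penalty $\delta$, and $\|z-V\|\le12\delta$.

**Definition 3.** A *sampler* $G$ is a routine that returns *offer* with probability $a(x)$, *kill* with probability $e(x)$, and *skip* otherwise. It always kills at terminal states. Its *value* is the solution of

$$w=P\bigl[(1-a-e)\,w+a\,\psi(p,w)+e\,z\bigr]. \tag{3}$$

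Its *price* is the supremum, over starting states, of the expected cost of running it until the first kill.

An offer lets the owner of the state stop with payoff $p$. A kill ends the game with payoff $z$. Prices include the cost of simulating the trajectory.

### 3.2 The Thinning Operation

The inputs are a sampler $G$ with $a\le De$ for some $D\ge1$, a frame $(u,v,B)$ at a scale $\Delta\ge4\delta$, and a tolerance $\eta\le\delta/8$ for which $R=\Delta/\eta$ is an integer. Set

$$\gamma=\eta/8,\qquad M=63\Delta,\qquad n=4M/\gamma,\qquad \theta=1/(C_1R^4),$$

where $C_1$ is a sufficiently large absolute constant.

**Labels.** When $G$ makes an offer, average $\lceil(8RD)^2\rceil$ calls of $\hat u$ to obtain $\bar u$. The *label* $\Lambda$ is the multiple of $\gamma$ nearest to $\operatorname{clip}(p-\bar u;-21\Delta,21\Delta)$. The *type* of the offer is $(\sigma,\Lambda)$. There are $O(R)$ types.

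**Probes.** A probe for an offer of type $(\sigma,\Lambda)$ at $s$ runs $G$, with labels, and independently $B$, along a fresh trajectory from $s$. It ends at the first of the following events, with a break taking priority:

- a *break*: a kill or a mark;
- a *crossing*: an offer of type $(-\sigma,\Lambda')$ with $\sigma\cdot(\Lambda'-\Lambda)<0$;
- a *return*: an offer of type $(\sigma,\Lambda)$.

The probe *escapes* if it ends in a break or a crossing.

**The new sampler $G^*$.** Call $G$, and kill if it kills. If it offers, draw the label, run $n$ independent probes, and *keep* the offer if at least one escapes. Also call $B$. If the state has a kept offer or a mark, kill with probability $\theta$. If there has been no kill, return offer for a kept offer and skip otherwise.

### 3.3 Guarantee for Thinning

**Theorem 1.** Suppose that $G$ has price at most $W$, that $\|w-V\|\le3\delta/2$, and that $e$ is $Q$-sparse at scale $\delta$ with $Q\ge1$. Let the frame have price $T$. Then the value $w^*$ and the rates $a^*,e^*$ of $G^*$ satisfy:

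1. $\|w^*-w\|\le\eta$.
2. $\max\{a^*,b\}\le C_1R^4e^*$.
3. $e^*$ is $(1+1/R)Q$-sparse at scale $\delta$.
4. The price of $G^*$ is $O(R^4D^4(W+T))$. If $u\equiv0$ is used exactly and single calls of $G$ and $B$ cost $O(1)$, the price is $O(R^2N)$.

**Remark 1.** By part 2, the expected number of offers before a kill is $O(R^4)$. This bound involves neither the horizon nor the previous bound $D$, so the number of decisions does not grow from one scale to the next.

## 4 A Fully Polynomial Algorithm

### 4.1 Multiscale Thinning (MST)

MST defines the routines of frames $0,\dots,m$ recursively and evaluates them only when called.

**Initialization.** Frame $0$ has $u=v=0$ and marks each nonterminal state with probability $1/N$. It satisfies Definition 2 with price $T_0=CN$. Stage $k=1,\dots,m$ consists of the next three steps.

**Thinning.** Start with the sampler that kills with probability $1/(128N)$ and otherwise offers. Let $I=\lceil\log_2k\rceil$. For $i=I,I-1,\dots,0$, thin the current sampler using frame $j_i=\max\{0,k-2^i\}$ and tolerance $\eta_i=2^{-i}\delta/8$. The last step has $R=32$, so the final sampler $G$ satisfies $a\le D_0e$ with $D_0=32^4C_1$.

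**Solving.** Apply a constant number of rounds of Monte Carlo value iteration to $G$, with the martingale (2) of frame $k-1$ as a control variate. This gives a routine $\hat w$ with root mean square (RMS) error at most $\delta/D_0$. Lemma 9 specifies the iteration.

**New frame.** Set $\hat v=\hat w$ and $v=\mathbb E\hat w$. The new marking routine calls $G$. It marks every kill, and it marks an offer with probability

$$\min\bigl\{1,\ (\sigma\cdot(p-\hat w))_+/\delta\bigr\}. \tag{4}$$

Define $u$ by (F2), and estimate it with the same control variate.

**Output.** Call the routine $\hat v$ of frame $m$ at the input state.

### 4.2 Complexity of MST

**Theorem 2.** There is an absolute constant $c$ such that, under Assumptions 1 and 2, for every state $x$ and every $\varepsilon\in(0,1/2]$, MST returns $\hat V$ with

$$\mathbb E\bigl(\hat V-V(x)\bigr)^2\le\varepsilon^2$$

at expected cost $O(H\varepsilon^{-c})$. For $\beta\in(0,1/2]$, error at most $\varepsilon$ with probability $1-\beta$ can be obtained at worst-case cost $O(H\varepsilon^{-c}\log(1/\beta))$.

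**Remark 2.** The factor $H$ is necessary. Take a deterministic chain with $L=0$ and $U=1$ before time $H$, and a final payoff of $0$ or $1$. The two cases cannot be distinguished in fewer than $H$ calls.

### 4.3 Nested Expectations, Strategies and Control

Call a function *S-shaped* if it is convex to the left of some point of $[-\infty,\infty]$ and concave to its right. Convex functions, concave functions and clips are examples.

**Theorem 3.** Let each state $x$ of the original chain carry a nondecreasing, $1$-Lipschitz, S-shaped function $\varphi_x:\mathbb R\to\mathbb R$ that can be evaluated at unit cost, with $|\varphi_x(0)|\le1$. Define $F(x)=\varphi_x(PF(x))$, with $PF=0$ at time $H$. Then $PF(x)$ and $F(x)$ can be estimated to RMS error $\varepsilon$ at expected cost $\operatorname{poly}(H,1/\varepsilon)$.

The first consequence removes the order condition on payoffs. Such games generally require mixed strategies (Rosenberg et al., 2001).

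**Corollary 1 (Simultaneous moves).** Suppose the players decide simultaneously at each state. Let the payoffs when only the maximizer stops, only the minimizer stops, or both stop be arbitrary observed numbers in $[0,1]$, and let the payoff be $0$ if nobody ever stops. At expected cost $\operatorname{poly}(H,1/\varepsilon)$, one can estimate the value to RMS error $\varepsilon$. At the same cost, either player can execute a strategy that is $\varepsilon$-optimal against every opponent.

The games of Section 2 are the case in which simultaneous stopping pays $L$.

**Corollary 2 (Switching costs).** After observing $X_t$, a learner moves from $i_{t-1}$ to $i_t\in\{0,\dots,K\}$ and pays

$$f_{X_t}(i_t)+c^+(X_t)(i_t-i_{t-1})_++c^-(X_t)(i_{t-1}-i_t)_+ .$$

Suppose each $f_x$ is convex, and that $f_x$ and $c^\pm$ are observed and take values in $[0,1]$. A policy within $\varepsilon$ of the best online policy in expected total cost can be executed at expected cost $\operatorname{poly}(H,K,1/\varepsilon)$. The case $K=1$ is two-mode optimal switching.

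## 5 Conclusion

Zero-sum stopping games on arbitrary simulated processes can be valued at cost linear in the horizon and polynomial in the inverse accuracy. At each scale, the algorithm reduces the game to a constant expected number of decisions and converts its solution into a martingale for finer scales. The same method yields strategies for simultaneous-move games and policies for convex control on a line.

## Appendix A. Related Works

**Stopping and control from simulators.** The closest work is Chen and Goldberg (2026), whose expansion has error at most $1/(k+1)$ after $k$ nested terms. AmaniHamedani et al. (2026) also use recursive estimators for one-player stopping, with a cost that is exponential or worse in the recursion depth. Cetin et al. (2025) treat packing problems with general correlations to additive error $\varepsilon H$.

**Nested expectations.** Zhou et al. (2021), Syed and Wang (2023), and Şen et al. (2026) obtain fast rates in $\varepsilon$ at fixed depth. Theorem 3 has a worse exponent in $\varepsilon$ and restricts the links, but is polynomial in the depth.

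**Techniques.** Martingales built from approximate values are central to dual methods for stopping (Rogers, 2002; Haugh and Kogan, 2004), and Belomestny et al. (2013) use a hierarchy of them. Calling coarse estimators often and fine ones rarely is the multilevel principle (Giles, 2008). Our cost recursion has the form found in multilevel Picard methods (Hutzenthaler et al., 2020). Lemma 9 is a variant of variance-reduced value iteration (Sidford et al., 2018), and Lemma 5 adapts Doob's upcrossing argument. The link between switching costs and Dynkin games used in Corollary 2 is classical (Karatzas and Wang, 2001; Hamadène and Jeanblanc, 2007).

## Appendix B. Preliminaries

**Lemma 1.** Fix a sign, and let $d=|\psi(p,t)-t|=(\sigma\cdot(p-t))_+$. Then:

- (a) $|\psi(p,t)-\psi(p',t')|\le\max\{|p-p'|,|t-t'|\}$.
- (b) $|\psi(p,t')-\psi(p,t)|\le(|t'-t|-d)_+$.
- (c) If $\sigma\cdot(y-p)\ge0$, then $|\psi(p,t)-y|=|t-y|-d$.

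*Proof.* By symmetry take $\psi=\max$. Part (a) is standard, and (b) and (c) are immediate when $d=0$. If $d>0$, then $\psi(p,t)=p=t+d$. The left sides of (b) and (c) then equal $(t'-t-d)_+$ and $y-t-d$. ∎

We also use games whose offer payoff is random and drawn together with the offer. Their values are defined by averaging over that payoff in (3).

**Lemma 2.** Consider two games with the same sampler and kill payoff. Suppose their offer payoffs differ by at most $\alpha+\xi$, where $\alpha,\xi\ge0$ and $\mathbb E[\xi;\text{offer}]\le\beta e(x)$ at each state $x$. Then their values differ by at most $\alpha+\beta$.

*Proof.* Use backward induction. At the successor state, the difference is zero on a kill and at most $\alpha+\beta$ on a skip. On an offer it is at most $\alpha+\beta+\xi$, by Lemma 1(a). Its mean is at most $(1-e)(\alpha+\beta)+\beta e\le\alpha+\beta$. ∎

## Appendix C. Analysis of Thinning (Proof of Theorem 1)

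**Proof roadmap.** We pass through three auxiliary games, all with offer payoff $u+\Lambda$:

- $w^\circ$ is the value under $G$;
- $w'$ is the value when offers that are not kept become skips;
- $w''$ is the value under $G^*$, which also has the additional kills.

We first show that rounding changes the value little. Next we show that the second game nearly respects even the discarded offers. Every crossing therefore forces its value process to move, which bounds the number of kept offers. That bound controls both the effect of the additional kills and their sparsity.

### C.1 Rounding the Payoffs

Let $h=\operatorname{clip}(p-u;-21\Delta,21\Delta)$. At an offer put $\xi=|\bar u-u|$, which has mean at most $\Delta/(8RD)=\gamma/D$. Since $a\le De$,

$$|\Lambda-h|\le\gamma/2+\xi,\qquad \mathbb E[\xi;\text{offer}]\le\gamma e. \tag{5}$$

**Lemma 3.** If $\|f-V\|\le2\delta$, then $\psi(u+h,f)=\psi(p,f)$. Moreover, $\|w^\circ-w\|\le3\gamma/2$.

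*Proof.* At a positive state $p\le V\le u+18\Delta$, so only the lower clip can act. If it acts, both $p$ and $u+h$ are at most $V-3\Delta<f$. Negative states are symmetric. Thus $w$ is also the value for the payoff $u+h$, and Lemma 2 with (5) gives the second claim. ∎

### C.2 Discarded Offers

Let $q=q(s,\Lambda)$ be the escape probability of a probe. An offer is kept with probability $\kappa=1-(1-q)^n$. Given the outcome of $G$ and the label at a state, define

$$Y=\begin{cases}z&\text{on a kill},\\ w'&\text{on a skip},\\ (1-\kappa)w'+\kappa\,\psi(u+\Lambda,w')&\text{on an offer}.\end{cases}$$

Along a trajectory, $\mathbb E[Y_{t+1}\mid\mathcal F_t]=w'(X_t)$. At any state where $|w'-V|\le2\delta$, property (F1) and $\Delta\ge4\delta$ give

$$\text{each of } w',\ z,\ v,\ u+\Lambda,\ Y\text{ is within }21\Delta\text{ of }u. \tag{6}$$

**Lemma 4.** Every offer satisfies $\sigma\cdot(Y-u-\Lambda)\ge-\gamma/4$. Moreover, $\|w'-w^\circ\|\le\gamma/4$, and hence $\|w'-V\|\le2\delta$.

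*Proof.* We use backward induction on time. Suppose the first claim holds at all states later than $s$.

At a later offer, let $\tilde p=Y$ if $\sigma\cdot(u+\Lambda-w')>0$, and let $\tilde p=u+\Lambda$ otherwise. Then $Y=\psi(\tilde p,w')$ and $|\tilde p-u-\Lambda|\le\gamma/4$. Lemma 2 gives $|w'-w^\circ|\le\gamma/4$ at $s$ and at later states. By Lemma 3, $|w'-V|\le2\delta$ there, so (6) applies.

Now take an offer at $s$ with label $\Lambda$, and assume by symmetry that it is positive. Run a probe. Let $\rho$ be the earlier of the end of the probe and the first negative offer with $Y_t<w'(X_t)$.

For $1\le t<\rho$ there is no kill, so $Y_t\ge w'(X_t)$. Optional stopping gives $w'(s)\ge\mathbb EY_\rho$. There is also no mark before $\rho$. Hence (2) gives $u(s)=\mathbb E\tilde u$, where $\tilde u=v(X_\rho)$ if time $\rho$ is marked and $\tilde u=u(X_\rho)$ otherwise.

We bound $Y_\rho-\tilde u-\Lambda$ from below in three cases.

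- At an escape, it is at least $-M$ by (6). This case has probability at most $q$.
- At a return, it is at least $-\gamma/4$ by induction.
- Otherwise time $\rho$ is an unmarked negative offer that is not a crossing, so its label is $\Lambda'\ge\Lambda$. Since $Y_\rho<w'(X_\rho)$, we have $Y_\rho\ge u(X_\rho)+\Lambda'$, and the quantity is nonnegative.

Therefore $u+\Lambda-w'\le\gamma/4+Mq=(\gamma/4)(1+nq)$ at $s$. It follows that

$$u+\Lambda-Y\le(1-q)^n(u+\Lambda-w')_+\le\frac\gamma4(1-q)^n(1+nq)\le\frac\gamma4. \qquad ∎$$

### C.3 Counting the Kept Offers

Let $a'(x)$ be the probability of a kept offer at $x$.

**Lemma 5.** Run $G$, its labels and $B$ along a trajectory, continuing past kills, and let $\rho$ be a stopping time. Let $(\tilde Y_t)_{t\ge1}$ be adapted, with $|\tilde Y_t-u(X_t)|\le21\Delta$. Suppose that at every offer

$$\sigma(X_t)\bigl(\tilde Y_t-u(X_t)-\Lambda_t\bigr)\ge-\gamma/4-\xi_t .$$

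Put $A=\mathbb E\sum_{1\le t<\rho}\bigl|\mathbb E[\tilde Y_{t+1}-\tilde Y_t\mid\mathcal F_t]\bigr|$. Then

$$S_\rho(a')\le CR^3\bigl(1+S_\rho(b)+S_\rho(e)+A/\Delta\bigr).$$

*Proof.* The part of the trajectory after an offer has the law of a probe for it. Call the offer *escaping* if that part escapes. Since $\kappa\le nq$, the quantity $S_\rho(a')$ is at most $n$ times the expected number of escaping offers in $[1,\rho]$.

Fix a type $(+1,\Lambda)$; negative types are symmetric. Group its offers into *runs*. A run starts at an offer that is not the return of the preceding one, continues through returns, and ends at a break or a crossing. Each run contains exactly one escaping offer. The intervals $[\text{start},\text{end})$ are disjoint, and whether $t$ lies in one of them is $\mathcal F_t$-measurable.

Let $\nu_b$ be the number of breaks in $[1,\rho]$, so that $\mathbb E\nu_b\le S_\rho(b)+S_\rho(e)$. Let $\nu_c$ be the number of runs that end in a crossing by time $\rho$. At most $1+\nu_b+\nu_c$ runs start by time $\rho$.

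Put $Z_t=\tilde Y_t-u(X_t)$, and sum $Z_{\text{start}}-Z_{\text{end}\wedge\rho}$ over these runs. This is the sum of $Z_t-Z_{t+1}$ over the times $t<\rho$ that lie in a run. By (F1) and (F2), $|u-Pu|\le21\Delta\,Pb$. The sum therefore has mean at most $A+21\Delta S_\rho(b)$.

Labels at a crossing differ by at least $\gamma$. So a run counted by $\nu_c$ contributes at least $\gamma/2-\xi_{\text{start}}-\xi_{\text{end}}$. Every other run contributes at least $-42\Delta$. Each $\xi_t$ appears at most once, and their total has mean at most $\gamma S_\rho(e)$ by (5). Hence

$$\frac\gamma2\,\mathbb E\nu_c\le A+21\Delta S_\rho(b)+\gamma S_\rho(e)+42\Delta(1+\mathbb E\nu_b).$$

Finally, use $\Delta/\gamma=8R$, sum over the $O(R)$ types, and multiply by $n=O(R)$. ∎

### C.4 The Additional Kills

**Lemma 6.** If $C_1$ is large enough, then $\|w''-w'\|\le\gamma$.

*Proof.* At an offer let $d=|\psi(u+\Lambda,w')-w'|\le M$. Define

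$$\chi=e+\mathbb E[d;\text{kept offer}]/M\in[0,1].$$

By (6), $\mathbb E|Y-w'|\le M\chi$ at each state.

Let $f=|w''-w'|$, and couple the two games at a successor state. Their difference is zero on a kill of $G$, at most $M$ on an additional kill, and $f$ on a skip. On a surviving offer it is at most $(f-d)_+$, by Lemma 1(b). Backward induction gives $f\le M$, so $(f-d)_+\le(1-d/M)f$. Thus

$$f\le P\bigl[M\theta(a'+b)+(1-\chi)f\bigr].$$

At each time $t\ge1$ toss an independent coin with success probability $\chi(X_t)$, and let $\rho$ be the first success. Iterating the inequality gives $f(s)\le M\theta S_\rho(a'+b)$.

Since $S_\rho(\chi)\le1$, we have $S_\rho(e)\le1$. Also $|w'-Pw'|\le M\,P\chi$, so $\Gamma_\rho(w')\le M$. Because $\|w'-V\|\le2\delta\le\Delta/2$, property (F3) applies with $y=w'$ and gives $S_\rho(b)\le50(1+63)$.

By Lemma 4, we may apply Lemma 5 with $\tilde Y=Y$, and $A\le MS_\rho(\chi)\le M$. Hence $S_\rho(a'+b)\le CR^3$. We conclude that $f\le CM/(C_1R)\le\gamma$ for a large enough $C_1$. ∎

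### C.5 Completing the Proof

**Part 1.** Since $e^*\ge e$, the bounds (5) also hold for $G^*$. By Lemma 2, replacing the payoff $u+\Lambda$ by $u+h$ changes $w''$ by at most $3\gamma/2$. By Lemmas 3, 4 and 6, the resulting value is within

$$3\gamma/2+\gamma/4+\gamma+3\gamma/2<\eta$$

of $w$. It is therefore within $2\delta$ of $V$, and Lemma 3 shows that it equals $w^*$.

**Part 2.** By construction, $a^*\le a'$ and

$$\theta\max\{a',b\}\le e^*\le e+\theta(a'+b). \tag{7}$$

**Part 3.** Let $\|y-V\|\le\delta/2$, so that $\|y-u\|\le19\Delta$. We claim that $\sigma\cdot(y-u-h)\ge\gamma/2$. If the clip defining $h$ does not act, this follows from (1) and $p=g-\sigma\delta$. If it acts, then $\sigma h=-21\Delta$ and the claim again holds.

By (5), Lemma 5 applies to $\tilde Y_t=y(X_t)$, with $A\le\Gamma_\rho(y)$. The sparsity of $b$ and $e$ then gives

$$S_\rho(a'+b)\le CR^3Q\,\bigl(1+\Gamma_\rho(y)/\delta\bigr).$$

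Combine this with (7), and take $C_1\ge C$. None of the constants that $C_1$ must exceed depends on $C_1$.

**Part 4.** The sampler $G^*$ kills no later than $G$. Until then, the calls of $G$ have expected cost at most $W$ and produce at most $D$ offers in expectation.

A label has expected cost $E=O(R^2D^2T)$. A probe ends by its first kill and by its first mark, so it has expected cost $O(W+T+DE)$. By (7), the main trajectory has at most $1/\theta$ marks in expectation. Splitting it at these marks bounds the expected cost of its calls of $B$ by $(1+1/\theta)T$. The total is

$$O\bigl(W+DE+Dn(W+T+DE)+T/\theta\bigr)=O\bigl(R^4D^4(W+T)\bigr).$$

In the special case, each step of a probe costs $O(1)$. Its expected length equals that of the corresponding stretch of the main trajectory, continued to the terminal time. Stretches for offers of one type are disjoint, so their total length is at most $N$. There are $O(R)$ types and $O(R)$ probes per offer, which gives $O(R^2N)$. ∎

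## Appendix D. Analysis of MST (Proof of Theorem 2)

**Proof roadmap.** Assume that frames $0,\dots,k-1$ exist, with prices $T_0,\dots,T_{k-1}$. We bound the price of the final sampler of stage $k$. We then estimate its value with constant overhead and verify that the result is a frame. A linear recursion for the prices finishes the proof.

### D.1 The Final Sampler

Write $b_-$ for the marking rate of frame $k-1$.

**Lemma 7.** The final sampler of stage $k$ satisfies $\|w-V\|\le3\delta/2$ and $\max\{a,b_-\}\le D_0e$. Its rate $e$ is $3$-sparse at scale $\delta$, and its price satisfies $W\le\sum_{j<k}C^{k-j}T_j$.

*Proof.* Consider the initial sampler. At an offer, $|\psi(p,w)-V|\le\max\{\delta,|w-PV|\}$ by Lemma 1(a). At a kill, $|z-V|\le12\delta$, with zero error at the terminal state. Backward induction gives $|w-PV|\le\delta+12\delta/128$. With (1), this yields $\|w-V\|\le5\delta/4$. Its kill rate is $2$-sparse, because $S_\rho(e)\le2$ always.

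The tolerances sum to at most $\delta/4$, so Theorem 1 applies at every step. Step $i$ has

$$R_i=4^{k-j_i}2^{i+3},\qquad 2^{i+5}\le R_i\le2^{5\cdot2^i}.$$

The final sparsity constant is at most $2\prod_i(1+1/R_i)\le3$. The last step uses frame $k-1$, so part 2 of Theorem 1 gives $\max\{a,b_-\}\le D_0e$.

Let $W_i$ be the price after step $i$. The first step uses frame $0$, so the special case of part 4 gives $W_I\le CR_I^2T_0$. A later step $i$ has $D=C_1R_{i+1}^4$. Thus, for an absolute constant $C_2\ge1$ and with $W_{I+1}:=0$,

$$W_i\le C_2^{2^i}(W_{i+1}+T_{j_i}),\qquad\text{and so}\qquad W_0\le\sum_{i=0}^IC_2^{2^{i+1}}T_{j_i}.$$

The indices $j_i$ are distinct and satisfy $2^i\le2(k-j_i)$. This proves the price bound. ∎

### D.2 Estimating Its Value

From here on, $G,a,e,w,W$ refer to the final sampler. Recall that $D_0$ is an absolute constant.

**Lemma 8.** Consider a routine that, at each state $x$, either continues or stops with an output $Z$. Suppose it stops with probability at least $e(x)$, and that, given a stop at $x$, the RMS distance from $Z$ to $V(x)$ is at most $30\delta$. Suppose running it until it stops has expected cost at most $W'$ from every state. Then $s\mapsto\mathbb E_sZ$ has an unbiased estimator with variance $O(\delta^2)$ and expected cost $O(W'+T_{k-1})$.

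*Proof.* Run the routine until its stopping time $\tau$. Independently run the marking routine of frame $k-1$ on the same trajectory. With fresh calls of that frame's estimators, return

$$Z+\hat u(s)-\hat u(X_\tau)-\sum_{t=1}^\tau B_t\,\bigl(\hat v(X_t)-\hat u(X_t)\bigr).$$

By (2), its mean is $\mathbb E_sZ$.

Let $\nu$ be the number of marks. From every state, $\mathbb E\nu\le D_0S_\tau(e)\le D_0$. The same bound holds conditionally for the marks after any given mark, so $\mathbb E\nu^2\le D_0(1+2D_0)$.

After subtracting $V(s)$, the output is a sum of the terms $Z-V(X_\tau)$, $V(X_\tau)-\hat u(X_\tau)$ and $\hat u(s)-V(s)$, and of $\nu$ terms $\hat u-\hat v$. Given $\tau$ and the states and marks up to $\tau$, each has $L^2$ norm $O(\delta)$. Minkowski's inequality bounds the second moment by $C\delta^2\,\mathbb E(3+\nu)^2=O(\delta^2)$. Splitting the trajectory at its marks gives the cost bound. ∎

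**Lemma 9.** There is a routine $\hat w$ that estimates $w$ with RMS error at most $\delta/D_0$ at every state, at expected cost $O(W+T_{k-1})$.

*Proof.* Start with $\hat z$, the routine $\hat v$ of frame $k-1$. Its RMS error for $w$ is at most $18\delta$.

Suppose a routine $\hat w$ has RMS error at most $r$, where $\delta/D_0\le r\le18\delta$. Run $G$ until the first outcome other than skip. Output $Z=\hat z$ on a kill and $Z=\psi(p,\hat w)$ on an offer, using fresh calls. By (1) and Lemma 1(a), the hypotheses of Lemma 8 hold.

With $z$ and $w$ in place of their estimates, the mean output would be $w(s)$, by (3). The estimator $\hat z$ is unbiased. Since $a\le D_0e$, the run ends in an offer with probability at most $D_0/(1+D_0)$. Therefore

$$|\mathbb E_sZ-w(s)|\le rD_0/(1+D_0).$$

Average a constant number of copies of the estimator in Lemma 8, so that the standard deviation is at most $\delta/(2D_0(1+D_0))$. The new RMS error is at most $r\bigl(1-\frac1{2(1+D_0)}\bigr)$. The new cost is at most a constant times the sum of the old cost and $W+T_{k-1}$. A constant number of rounds suffices. ∎

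### D.3 The New Frame

**Lemma 10.** Stage $k$ produces a frame at scale $\delta$ with price $T_k=O(W+T_{k-1})$.

*Proof.* Let $d=(\sigma\cdot(p-w))_+$ and $\pi=ad$. By (1) and $\|w-V\|\le2\delta$, we have $d\le\delta$. The mean of (4) is therefore within $1/D_0$ of $d/\delta$. Since $a/D_0\le e$, the new marking rate satisfies

$$\max\{e,\pi/\delta\}\le b\le2e+\pi/\delta. \tag{8}$$

*(F1) and (F2).* Property (F2) holds by definition. Lemma 9 gives $\|v-w\|\le\delta$, so $\|v-V\|\le3\delta$.

Let $\tau$ be the first mark, so that $S_\tau(b)\le1$. By (3), $|w-Pw|\le P(\pi+14\delta e)$. With (8), this gives

$$|w(s)-\mathbb E_sw(X_\tau)|\le S_\tau(\pi)+14\delta S_\tau(e)\le15\delta.$$

Hence $\|u-V\|\le\delta+15\delta+2\delta=18\delta$.

*(F3).* Let $\|y-V\|\le\delta/2$ and put $\Phi=|w-y|\le2.5\delta$. We have $\sigma\cdot(y-p)\ge0$ and $\|z-y\|\le12.5\delta$. Equation (3) and Lemma 1(c) give

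$$\Phi\le|y-Py|+P\bigl(\Phi-\pi+12.5\,\delta e\bigr).$$

Summing along a trajectory up to $\rho$ yields

$$S_\rho(\pi)\le\Gamma_\rho(y)+2.5\delta+12.5\,\delta S_\rho(e).$$

By (8) and the $3$-sparsity of $e$,

$$S_\rho(b)\le14.5\,S_\rho(e)+2.5+\Gamma_\rho(y)/\delta\le46\,\bigl(1+\Gamma_\rho(y)/\delta\bigr).$$

So (F3) holds with the same constant $50$ at every stage.

*(F4).* Lemma 9 supplies $\hat v$. The first mark comes no later than the first kill, and at most $D_0$ offers occur by then in expectation. Running the marking routine therefore has expected cost $O(W+T_{k-1})$.

For $\hat u$, apply Lemma 8 to the routine that stops at a new mark and outputs a fresh call of $\hat v$. Its mean output is $u$. Averaging a constant number of copies makes the variance at most $\delta^2$. ∎

### D.4 Total Cost

Lemmas 7 and 10 give $T_k\le\sum_{j<k}C_3^{k-j}T_j$ for an absolute constant $C_3$. By induction, $T_k\le(2C_3)^kT_0$. Since $T_0=O(H/\varepsilon)$ and $m=O(\log(1/\varepsilon))$, we obtain $T_m=O(H\varepsilon^{-c})$. The output has RMS error at most $3\delta_m+\delta_m\le\varepsilon$.

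For the last claim, run MST at accuracy $\varepsilon/4$ and abort at eight times its expected cost bound. Such a run aborts or has error above $\varepsilon$ with probability at most $1/8+1/16$. Take the median of $O(\log(1/\beta))$ independent runs. ∎

## Appendix E. Proofs of Theorem 3 and the Corollaries

**Proof roadmap.** An S-shaped link is a constant plus an average of clips, so Theorem 3 reduces to a stopping game with extra randomness. For each corollary, we verify that the relevant links are S-shaped.

### E.1 Proof of Theorem 3

We have $|F|\le H+1$. Replace each link by its linear interpolant on a uniform grid in $[-H-1,H+1]$ of mesh at most $\varepsilon/(4(H+1))$, extended by constants outside this interval. The interpolants are nonexpansive, so $PF$ changes by at most $\varepsilon/4$.

The slopes of an interpolant lie in $[0,1]$. They are averages of a unimodal derivative over consecutive cells, so they form a unimodal sequence. Let $t_0$ be an endpoint of a cell of largest slope. For $\omega$ uniform on $[0,1]$, the point $t_0$ and the cells of slope above $\omega$ form an interval $[L_\omega,U_\omega]$. Comparing slopes, and values at $t_0$, shows that the interpolant equals

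$$r(x)+\mathbb E_\omega\operatorname{clip}(t;L_\omega,U_\omega),\qquad r(x)=\varphi_x(t_0)-t_0=O(H).$$

Let $F$ now denote the solution for the interpolants, and let $\bar r(x)$ be the expected sum of $r$ over the states strictly after $x$. Then $\tilde F=F-r-\bar r$ satisfies

$$PF=P\tilde F+\bar r,\qquad \tilde F=\mathbb E_\omega\operatorname{clip}\bigl(P\tilde F;\,L_\omega-\bar r,\,U_\omega-\bar r\bigr).$$

Enlarge each state by an independent $\omega$ and an independent Monte Carlo estimate of $\bar r$ with RMS error at most $\varepsilon/(4(H+1))$. Both are drawn when the state is generated, at polynomial cost. Using the estimate inside the clip changes $P\tilde F$ by at most $\varepsilon/4$.

The result is a stopping game whose payoffs have size $O(H^2)$. At time $H$, both payoffs are set to the clip of $0$. Rescale the payoffs to $[0,1]$, and apply Theorem 2 to a copy of $x$ with payoffs $0$ and $1$, whose value is the continuation value at $x$. Choose the accuracy to be $\varepsilon/4$ in the original units, and add an estimate of $\bar r(x)$. This estimates $PF(x)$ to RMS error $\varepsilon$. Applying $\varphi_x$ estimates $F(x)$. ∎

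### E.2 Proof of Corollary 1

At a given state, let $\ell_1,\ell_2,\ell_3$ be the payoffs when only the maximizer stops, only the minimizer stops, and both stop. By backward induction, the link is the value of a $2\times2$ game:

$$\varphi(t)=\max_{0\le\lambda\le1}\min\bigl\{\lambda t+(1-\lambda)\ell_1,\ \lambda\ell_2+(1-\lambda)\ell_3\bigr\}.$$

It is nondecreasing and $1$-Lipschitz. We show that it is S-shaped.

For $y>\ell_1$, the inequality $\varphi(t)\ge y$ is equivalent to $t\ge\ell_1+(y-\ell_1)\mu(y)$, where

$$\mu(y)=\begin{cases}1&y\le\ell_2,\\ (\ell_3-\ell_2)/(\ell_3-y)&\ell_2<y<\ell_3,\\ +\infty&\text{otherwise}.\end{cases}$$

Both $y-\ell_1$ and $\mu(y)$ are positive, nondecreasing and convex, so their product is convex. Hence $\varphi$ is concave on $\{\varphi>\ell_1\}$. Exchanging the players shows that it is convex on $\{\varphi<\ell_2\}$.

If $\ell_1<\ell_2$, then $\varphi(t)=t$ on $[\ell_1,\ell_2]$. The two regions overlap, so $\varphi$ is S-shaped.

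If $\ell_1\ge\ell_2$, use $\min\{\ell_1,\ell_3\}\le\varphi\le\max\{\ell_2,\ell_3\}$. When $\ell_3\ge\ell_1$, the function is constant and then concave. When $\ell_3\le\ell_2$, it is convex and then constant. Otherwise it is constant.

Theorem 3 now gives the value. To play, estimate the continuation value at each visited state to RMS error $\varepsilon/(2(H+1))$, and use an optimal mixed action of the estimated matrix. Against either action of the opponent, this loses at most twice the estimation error in the true matrix. Backward induction bounds the total expected loss by $\varepsilon$. ∎

### E.3 Proof of Corollary 2

Let $V_i(x)$ be the optimal remaining cost when the previous position is $i$. With $PV_j=0$ at time $H$,

$$V_i=\min_j\bigl\{f(j)+PV_j+c^+(j-i)_++c^-(i-j)_+\bigr\}.$$

Suppose $j\mapsto f(j)+PV_j$ is convex. An optimal move goes up while the next increment is below $-c^+$, and down while the previous increment is above $c^-$. The minimization therefore clips each increment to $[-c^+,c^-]$, which preserves convexity. By backward induction, $F_i=V_i-V_{i-1}$ satisfies

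$$F_i=\operatorname{clip}\bigl(f(i)-f(i-1)+PF_i;\,-c^+,\,c^-\bigr).$$

Theorem 3 applies to each $i=1,\dots,K$. At each visited state, estimate every $PF_i$ to RMS error $\varepsilon/(2K(H+1))$. Their partial sums estimate $PV_j-PV_0$. Choose the move that minimizes the estimated cost. Its excess cost is at most twice the sum of the $K$ absolute errors, so the total expected excess is at most $\varepsilon$. ∎

## Appendix F. Limitation and Future Work

The exponent $c$ produced by this proof is extremely large, mainly because Lemma 9 nests a large constant number of rounds. The result establishes polynomial complexity and does not give a practical method. Determining the best exponent remains open.

The guarantees are additive and require a simulator that can restart from generated states. The cost is linear in $H$ for the value in Theorem 2, while our bounds for strategies and for Theorem 3 are polynomial in $H$. We do not know whether Theorem 3 holds for all monotone nonexpansive links.
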